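# Scoring Workers Without a Noise Model: Sharp Thresholds for the Number of Control Questions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many control questions are needed to estimate a quantity from $r$ independent workers when no parametric model of the workers is available. The benchmark is the inverse-variance weighted average of an oracle that knows every worker's calibration and variance.

If each worker's errors on the target and the controls are exchangeable, three controls per worker are necessary and sufficient. With three, we match the oracle's sub-Gaussian error bound up to a constant at confidence $1-\delta$, provided the oracle gives up its $O(\log(1/\delta))$ best workers. When no worker dominates, the minimax truncated squared error with $k\ge3$ controls is asymptotically exactly $k(k+1)/(k-2)^2$ times the benchmark.

If each worker has i.i.d. noise and also distorts her answers by an unknown increasing function, the threshold becomes $(1+o(1))\log r/\log\log r$. This result assumes a bounded target and adaptively chosen control values, and its benchmark caps precisions at a power of $r$ and omits polylogarithmically many workers.

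## 1 Introduction

A crowd can estimate a price or a probability very accurately if its answers are weighted well. The best linear rule removes each worker's bias and weights her by her inverse variance, but neither number is usually known. Requesters therefore hide control items with known answers among the target items. Every control uses up an answer that could have gone to a target.

Liu, Steyvers and Ihler (2013) analyzed this trade-off in parametric models. For Gaussian workers with unknown biases and variances, their two-stage estimator with $k$ controls loses a factor of about $1+3/k$ when $k$ and the crowd are both large. This suggests about $\sqrt{3\ell}$ controls out of $\ell$ answers. They also observed that misspecification can change the right number greatly, and they doubted that a definitive answer exists, because real workers follow no simple model. The difficulty is serious for small $k$: in a large crowd, careless workers who get every control right by luck may far outnumber the experts.

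Related work studies a common mean observed with unknown variances. For many Gaussian samples of size $n$, the estimating equation of Bartlett (1936) and Neyman and Scott (1948) has asymptotic efficiency $(n-2)/n$. For one spherical Gaussian vector per source, Chierichetti et al. (2014) match the oracle deprived of its best source in dimension $\Omega(\log r)$. Compton and Valiant (2024) do so in dimension two up to logarithmic factors. Other results assume Gaussian noise (Diakonikolas et al., 2025; Han et al., 2026) or symmetric unimodal noise (Pensia et al., 2022). Wang and Shah (2019) study raters with arbitrary increasing miscalibrations, with the aim of ranking items.

This paper answers the question of Liu et al. without assuming any shape for the noise. There are three results.

- For independent workers with exchangeable errors, three controls give a finite-sample oracle bound whose failure exponent has the optimal order for every variance profile (Theorem 3.1). The errors may be skewed, discrete or heavy-tailed.
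- For such crowds, when no worker dominates, the exact asymptotic price of having only $k$ controls is $k(k+1)/(k-2)^2$, and it is infinite for $k\le2$ (Theorem 3.2). When targets are estimated separately, this gives the worst-case rule $k\approx\sqrt{5\ell}$.
- Under unknown increasing distortions, no fixed number of controls suffices. With adaptive controls and a slightly weakened benchmark, the threshold is $\log r/\log\log r$ with leading constant one (Theorem 3.4).

## 2 Background

There is one target item with value $\mu^*$. Each of $r$ workers answers it once and also answers $k$ control items. The letters $c,C$ denote positive constants, absolute unless stated otherwise.

**Benchmark.** Worker $j$ has a noise level $\sigma_j\in(0,\infty]$, defined below. We write $\sigma_1\le\dots\le\sigma_r$, although the estimator knows neither the levels nor their order. Put
$$T=\sum_j\sigma_j^{-2},\qquad T_s=\sum_{j>s}\sigma_j^{-2}.$$
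With known biases and variances $\sigma_j^2$, the best linear unbiased estimator has mean square error $1/T$. Without the $s$ best workers it has error $1/T_s$. If $T_s>0$ and $h^2=s/T_s$, then
$$\sum_j\min(1,h^2/\sigma_j^2)\ge s.\tag{1}$$
Indeed, if $\sigma_s\le h$ the first $s$ terms sum to $s$, and otherwise the remaining terms do.

**Exchangeable Crowds.** Let $\xi_j=(\xi_{0j},\dots,\xi_{kj})$ be worker $j$'s errors, with index $0$ for the target. The crowd is *exchangeable* if the vectors $\xi_j$ are independent and the law of each is invariant under permutations of its coordinates. A noise level is any $\sigma_j$ with
$$\tfrac12\mathbb E(\xi_{0j}-\xi_{1j})^2\le\sigma_j^2.$$
An arbitrary bias plus arbitrary i.i.d. noise of variance $\sigma_j^2$ is an example.

Let $P$ be the projection of $\mathbb R^{k+1}$ onto the vectors with sum zero, and let $p_0=P(1,0,\dots,0)^\top$, so that $|p_0|^2=k/(k+1)$. Applying $P$ to worker $j$'s target answer and control errors gives an observable vector
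$$y_j=\mu^*p_0+\zeta_j,\qquad\zeta_j=P\xi_j.$$
With $R_j=|\zeta_j|$, we have
$$\mathbb E[\zeta_j\mid R_j]=0,\qquad\mathbb E[\zeta_j\zeta_j^\top\mid R_j]=\frac{R_j^2}{k}P,\qquad\mathbb ER_j^2\le k\sigma_j^2.\tag{2}$$
The first two identities hold because the conditional moments are permutation invariant and annihilate the all-ones vector. The last follows from $(k+1)R_j^2=\sum_{a<b}(\xi_{aj}-\xi_{bj})^2$.

**Distorted Crowds.** Here worker $j$, shown an item of value $x$, perceives $x+\xi$ and reports $f_j(x+\xi)$. The function $f_j$ is unknown and strictly increasing. Each $\xi$ is an independent draw from an unknown law $F_j$ of variance at most $\sigma_j^2$. An oracle that knows $f_j$ and $F_j$ can undo the distortion, so the benchmark is unchanged.

**Tools.** Besides elementary tail bounds, we use two published results.

- If $X_j$ are independent centered vectors in a Euclidean space with $|X_j|\le b_j$, then $\mathbb P(|\sum X_j|\ge x)\le2\exp(-x^2/(2\sum b_j^2))$ (Pinelis, 1994).
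- Consider $r$ i.i.d. observations from a family that is differentiable in quadratic mean, with Fisher information $I>0$. For any estimators and any bounded symmetric loss $L$ that is nondecreasing in $|x|$, we have $\liminf_r\sup_\mu\mathbb E_\mu L(\sqrt r(\hat\mu-\mu))\ge\mathbb EL(Z/\sqrt I)$, where $Z\sim\mathcal N(0,1)$ (van der Vaart, 1998, Theorem 8.11). Smooth positive location densities with finite information qualify.

### 2.1 A Consensus Algorithm With a Shrinking Variance Floor

Our algorithm is iterative reweighting (Laureti et al., 2006) with a floor on the estimated variances. The floor is lowered gradually, as in graduated non-convexity (Blake and Zisserman, 1987).

**Annealed Estimator.** The inputs are vectors $y_1,\dots,y_r$ and an integer $1\le s<r$. Let $\eta$ be a small absolute constant and let $\mathcal H=\{0.9^i:i\in\mathbb Z\}$. Start from $\theta=y_1$ and some $h\in\mathcal H$ with $\eta h\ge3\max_j|y_j-y_1|$. Then repeat:

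1. Compute $w_j=h^2/(|y_j-\theta|^2+h^2)$.
2. If $\sum_jw_j\le s/10$, stop and output $(\hat\theta,\hat h)=(\theta,h)$.
3. Otherwise replace $\theta$ by $\sum_jw_jy_j/\sum_jw_j$, and $h$ by $0.9h$.

A step moves $\theta$ by at most $5rh/s$. So if the loop never stops, $\theta$ converges, and we output its limit with $\hat h=0$.

**Lemma 2.1.** *Let $y_j=\theta^*+\zeta_j\in\mathbb R^d$ be independent, and put $R_j=|\zeta_j|$. Assume that $\mathbb E[\zeta_j\mid R_j]=0$, $\mathbb E[\zeta_j\zeta_j^\top\mid R_j]\preceq R_j^2I/3$ and $\mathbb ER_j^2\le d\sigma_j^2$. With probability at least $1-Ce^{-cs}$,*
$$|\hat\theta-\theta^*|\le\eta\hat h\qquad\text{and}\qquad\hat h^2\le ds/T_s.$$

*Proof.* Condition on the radii. Put $\omega_j=\zeta_j/R_j$, with $\omega_j=0$ if $R_j=0$. For $h>0$ define
$$a_j=\frac{h^2}{R_j^2+h^2},\qquad\beta_j=\frac{hR_j}{R_j^2+h^2},\qquad q(h)=\sum_ja_j,\qquad B(h)=\sum_j\beta_j^2,$$
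$$G(h)=\sum_j\beta_j\omega_j,\qquad M(h)=\sum_j\beta_j^2\omega_j\omega_j^\top.$$
Note that $\beta_j^2=a_j(1-a_j)$, so $B\le q$.

*Concentration at all scales.* We claim that, with probability $1-Ce^{-cs}$,
$$|G(h)|\le0.05\,\eta\,q(h),\qquad\|M(h)\|\le0.35\,q(h)\tag{3}$$
for every $h\in\mathcal H$ with $q(h)\ge s/20$.

We have $\mathbb EM\preceq qI/3$. Apply Pinelis's inequality to $G$, and to $M-\mathbb EM$ in the Frobenius norm. At one such $h$, (3) fails with probability at most
$$4e^{-cq^2/B}\le4e^{-cq/2}\,\frac{2B}{cq^2}\le CBe^{-cq/2}.$$
It cannot fail if $B=0$. Direct subtraction gives $q(h)-q(0.9h)\ge0.19B(h)$, and also $q(0.9h)\ge0.81q(h)$. The failure probability is therefore at most
$$C\int_{q(0.9h)}^{q(h)}e^{-cx/2}\,dx.$$
These intervals have disjoint interiors and lie in $[s/25,\infty)$. Summing over $h$ proves the claim.

*Initialization.* Let $D=\max_j|y_j-y_1|$. If $R_1>3D$, then $\omega_j\cdot\omega_1\ge(R_1-D)/(R_1+D)>1/2$ for all $j$, so $|\sum\omega_j|>r/2$. This has probability at most $2e^{-r/8}$. Otherwise $|\theta-\theta^*|\le\eta h$ holds at the start.

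*Contraction.* Suppose that $v=(\theta-\theta^*)/h$ satisfies $|v|\le\eta$. Then
$$w_j=\frac{a_j}{1+\epsilon_j},\qquad\epsilon_j=a_j|v|^2-2\beta_j\,\omega_j\cdot v,\qquad|\epsilon_j|\le3\eta\sqrt{a_j}.$$
Hence $\sum w_j=(1+O(\eta))q$, which lies in $[q/2,2q]$. If the algorithm continues, then $q\ge s/20$ and (3) applies. Expanding the weights gives
$$\frac1h\sum_jw_j\zeta_j=\sum_j\frac{\beta_j\omega_j}{1+\epsilon_j}=G+2Mv+O(\eta^2q).$$
The new error is at most $(0.75\eta+O(\eta^2))h\le0.9\eta h$ for small enough $\eta$. Thus $|\theta-\theta^*|\le\eta h$ holds throughout, and $q(\hat h)\le s/5$ if the algorithm stops.

*The final scale.* Remove the conditioning, assume $T_s>0$, and put $h_*^2=ds/T_s$. Jensen's inequality and (1) give
$$\mathbb Eq(h_*)\ge\sum_j\frac{h_*^2}{d\sigma_j^2+h_*^2}\ge\frac s2.$$
By the Chernoff bound, $q(h_*)>s/4$ with probability at least $1-e^{-s/16}$. Since $q$ is nondecreasing, this forces $\hat h\le h_*$. $\square$

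## 3 How many control items are enough without a model?

We first treat exchangeable crowds, in finite samples and then with exact constants. We then turn to distorted crowds. All lower bounds concern the data described in Section 2, namely the answers to the controls and to the one target being estimated.

### 3.1 Three Controls for Exchangeable Crowds

**Theorem 3.1.** *(i). Let $k\ge3$ and $1\le s<r$. There is an estimator, with $s$ as its only tuning parameter, such that for every exchangeable crowd*
$$\mathbb P\big((\hat\mu-\mu^*)^2>s/T_s\big)\le Ce^{-cs}.\tag{4}$$

*(ii). Fix any $k$, any finite levels $\sigma_1\le\dots\le\sigma_r$, and $1\le s\le r/4$. For every estimator there are a value $\mu^*$ and a crowd with i.i.d. errors for each worker, having these levels in some order, for which the probability in (4) is at least $e^{-C(k+1)s}$.*

*Proof.* (i). Use only three controls. By (2), Lemma 2.1 applies in the range of $P$ with $d=3$. Take $\hat\mu=p_0\cdot\hat\theta/|p_0|^2$. On the event of the lemma, $(\hat\mu-\mu^*)^2\le4\eta^2s/T_s\le s/T_s$.

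(ii). Let $\Delta=3\sqrt{s/T_s}$, and let $U,U'$ be disjoint groups of $2s$ workers. Consider two hypotheses.

- Under the first, $\mu^*=0$, group $U$ makes no errors, and group $U'$ has i.i.d. errors $\Delta\cdot\mathrm{Bernoulli}(1/9)$.
- Under the second, $\mu^*=\Delta$, group $U'$ makes no errors, and group $U$ has i.i.d. errors $-\Delta\cdot\mathrm{Bernoulli}(1/9)$.

Under both, the other workers have errors $\mathcal N(0,\sigma_j^2)$ for $j>4s$. The levels are valid because $\Delta^2/9=s/T_s\le\sigma_{2s}^2$.

Consider the event that both groups get every control right, $U$ answers $0$, and $U'$ answers $\Delta$. It has probability $((1/9)(8/9)^k)^{2s}$ under either hypothesis. The other workers' data have Kullback–Leibler divergence $\Delta^2T_{4s}/2\le4.5s$. By the Bretagnolle–Huber inequality, the two error probabilities of any test, given this event, sum to at least $\frac12e^{-4.5s}$. So under one hypothesis $|\hat\mu-\mu^*|\ge\Delta/2$ with the stated probability. $\square$

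**Remarks.** (i). Taking $s$ of order $\log(1/\delta)$ gives the error of a Gaussian oracle that has lost its $s$ best workers, up to a constant. The constant depends neither on $r$ nor on the spread of the variances.

(ii). Shared targets can replace controls. Suppose all workers answer the same four items with exchangeable errors, and only item $1$ is a control. Apply Lemma 2.1 to the centered answer vectors and set $\hat\mu_i=\hat\theta_i-\hat\theta_1+\mu_1^*$. Each error is at most $\sqrt2\,\eta\hat h$, so (4) holds for all three targets.

### 3.2 Optimal $k$ for Exchangeable Crowds

Call a crowd *$\kappa$-diffuse* if $T>0$ and $\sigma_1^{-2}\le\kappa T$. Call $\rho$ *achievable* if, for every $B<\infty$, there are $\kappa>0$ and a possibly randomized estimator such that
$$\mathbb E\min\{T(\hat\mu-\mu^*)^2,B\}\le\rho$$
for all $\mu^*$ and all $\kappa$-diffuse exchangeable crowds of any size. The truncation discounts rare events such as the one in Theorem 3.1(ii). The *price* $\rho(k)$ is the infimum of the achievable values.

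**Theorem 3.2.** *(i). For $k\ge3$,*
$$\rho(k)=\frac{k(k+1)}{(k-2)^2}.$$
*For $k\le2$ the price is infinite, even if all workers are Gaussian with unknown biases and variances.*

*(ii). As $\ell\to\infty$, any integer $k<\ell$ minimizing $\rho(k)/(\ell-k)$ equals $\sqrt{5\ell}+O(1)$.*

*Proof. Upper bound.* Let $\omega_0=p_0/|p_0|$, $X_j=\omega_0\cdot y_j$ and $S_j=|y_j|^2-X_j^2$. We estimate $t^*=|p_0|\mu^*$. Fix a small $\varepsilon>0$, choose $s$ so that Lemma 2.1 fails with probability at most $\varepsilon$, and let $K$ be large in terms of $\varepsilon$ and $k$.

Put each worker in a pilot group independently with probability $\varepsilon$. Run the annealed estimator on that group, and set $\tilde t=\omega_0\cdot\hat\theta$ and $h=K\hat h$. With sums over the other workers, define
$$\Psi(t)=\sum_j\frac{X_j-t}{(X_j-t)^2+S_j+h^2},\qquad J(t)=-\Psi'(t).$$
This is the Bartlett–Neyman–Scott score with a floor. Let $\hat t$ be the Newton step $\tilde t+\Psi(\tilde t)/J(\tilde t)$, clipped to $[\tilde t-\hat h,\tilde t+\hat h]$, and let $\hat\mu=\hat t/|p_0|$. If the step is undefined take $\hat t=\tilde t$, and if the pilot group has at most $s$ workers take $\hat t=0$.

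For the analysis, choose units with $T=1$ and $t^*=0$. The pilot group's total precision has mean $\varepsilon$ and variance at most $\kappa$. So for small $\kappa$, with probability $1-O(\varepsilon)$, the other workers have total precision at least $1-2\varepsilon$, and
$$|\tilde t|\le\hat h\le H:=\sqrt{2ks/\varepsilon}.$$
Condition on such a split and pilot. The clipping interval contains the truth, so clipping cannot increase the error. If $\hat h\le\varepsilon$, then $|\hat t|\le2\varepsilon$. We may therefore assume $K\varepsilon<h\le KH$.

Let $V=\sum_j(R_j^2+h^2)^{-1}$. Every $\sigma_j^2$ is at least $1/\kappa$, so for small $\kappa$
$$\mathbb EV\ge\sum_j\frac1{k\sigma_j^2+h^2}\ge\frac{1-3\varepsilon}k,\qquad\operatorname{Var}V\le\frac{\mathbb EV}{h^2}.$$
Given the radii $R$, (2) yields
$$\mathbb E[\Psi(0)^2\mid R]\le\frac Vk,\qquad\mathbb E[J(0)\mid R]\ge\Big(1-\frac2k\Big)V,\qquad\operatorname{Var}(J(0)\mid R)\le\frac{4V}{h^2}.$$
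The second derivative of $x/(x^2+b)$ is at most $2(x^2+b)^{-3/2}$ in absolute value. Hence $|\Psi''(t)|\le6V/h$ for $|t|\le h$, and $|J(\tilde t)-J(0)|\le6V/K$. For large $K$, Chebyshev's inequality now shows that, with probability $1-O(\varepsilon)$,
$$V\ge(1-4\varepsilon)/k,\qquad J(\tilde t)\ge(1-2/k-\varepsilon)V.$$
On this event, Taylor expansion about $\tilde t$ gives
$$|\hat t|\le\frac{|\Psi(0)|+3HV/K}{J(\tilde t)}\le\frac{|\Psi(0)|\,\mathbf 1\{V\ge(1-4\varepsilon)/k\}}{(1-2/k-\varepsilon)V}+\varepsilon.$$
The last fraction has second moment at most $(1-2/k-\varepsilon)^{-2}(1-4\varepsilon)^{-1}$. The truncated risk of $\hat\mu$ is therefore at most
$$\frac{k+1}k\cdot\frac{k^2}{(k-2)^2}+O((1+B)\varepsilon).$$
Since $\varepsilon$ is arbitrary, the upper bound follows.

*Lower bound.* Controls can be ignored, so it suffices to treat $k\ge1$. Let $\Pi$ be a law with compact support in $(0,\infty)$. Draw $\tau\sim\Pi$, then $\zeta\sim\mathcal N(0,P/\tau)$, and independently $\bar\xi\sim\mathcal N(0,\beta^2)$. Let the error vectors be i.i.d. copies of $\zeta+\bar\xi\mathbf1$. This is a smooth location family, whose information about $\mu^*$ is
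$$I=\frac k{k+1}I_\Pi+\frac1{(k+1)^2\beta^2},\qquad I_\Pi=\mathbb E\big[(\omega_0\cdot\zeta)^2\,\mathbb E[\tau\mid\zeta]^2\big].$$

The same data arise from a random crowd in two ways.

(a) For large $\beta$, draw $\tau_j$ and a bias $b_j\sim\mathcal N\big(0,\beta^2-\frac1{(k+1)\tau_j}\big)$. Give worker $j$ i.i.d. errors $\mathcal N(b_j,1/\tau_j)$. The mean precision is $\bar\tau=\mathbb E\tau$.

(b) For $k\ge3$, draw $R_j$ from the law of $|\zeta|$ and a bias from $\mathcal N(0,\beta^2)$. Let worker $j$'s centered error vector be uniform on the sphere of radius $R_j$ in the range of $P$. Her errors are exchangeable with $\sigma_j^2=R_j^2/k$. The mean precision is $\bar\tau=k\,\mathbb E|\zeta|^{-2}=\frac k{k-2}\mathbb E\tau$.

In both cases the precisions are i.i.d. with finite mean. So $T/r\to\bar\tau$, and the crowd is $\kappa$-diffuse with probability tending to one. By the local asymptotic minimax bound of Section 2, every achievable $\rho$ satisfies $\rho\ge\mathbb E\min\{\bar\tau Z^2/I,B\}$. Letting $B\to\infty$ and then $\beta\to\infty$ gives
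$$\rho\ge\frac{k+1}k\cdot\frac{\bar\tau}{I_\Pi}.\tag{5}$$

It remains to choose $\Pi$. Consider the possibly infinite measure $\nu(d\tau)=\tau^{\alpha-1}e^{-\tau/2}d\tau$, with $\alpha>\max(-1,-k/2)$. It has a finite first moment, and the posterior of $\tau$ given $\zeta$ is a Gamma law of shape $\alpha+k/2$. Hence
$$\mathbb E[\tau\mid\zeta]^2=\frac{2\alpha+k}{2\alpha+k+2}\,\mathbb E[\tau^2\mid\zeta],\qquad\frac{I_\nu}{\int\tau\,d\nu}=\frac{2\alpha+k}{2\alpha+k+2}.$$
Let $\Pi$ be the normalized restriction of $\nu$ to $[1/N,N]$. Normalization does not affect the ratio $I_\Pi/\mathbb E\tau$. Before normalization, Cauchy–Schwarz bounds the integrand of $I_\Pi$ by the integrable function $(\omega_0\cdot\zeta)^2\int\tau^2\phi_\tau(\zeta)\,d\nu$, where $\phi_\tau$ is the Gaussian density. By dominated convergence, the ratio tends to the displayed value as $N\to\infty$.

As $\alpha$ decreases to its lower limit, that value tends to $(k-2)/k$ for $k\ge2$ and to $0$ for $k=1$. Now (5) with (b) gives the lower bound for $k\ge3$, and (5) with (a) gives an infinite price for $k\le2$.

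(ii). We maximize
$$\frac{\ell-k}{\rho(k)}=\ell+5-k+\frac{4\ell}k-\frac{9(\ell+1)}{k+1}.$$
Comparison with $k=\lceil\sqrt\ell\rceil$ shows that a maximizer tends to infinity and is $o(\ell)$. The increment from $k$ to $k+1$ is $-1+5\ell k^{-2}(1+O(1/k))$, which changes sign at $\sqrt{5\ell}+O(1)$. $\square$

**Remarks.** (i). The price is $12$ for three controls, $5$ for four, $10/3$ for five and about $1.72$ for ten.

(ii). If $m$ workers each give $\ell$ answers and there are $n_t$ targets, each target receives $r=m(\ell-k)/n_t$ answers. At a fixed mean precision, the worst-case error is proportional to $\rho(k)/(\ell-k)$. Part (ii) is thus the model-free counterpart of the rule $\sqrt{3\ell}$ of Liu et al.

(iii). For $k\le2$, use the loss $\mathbf1\{\bar\tau x^2>B\}$ in the same argument. In the worst case, the squared error then exceeds any fixed multiple of $1/T$ with probability arbitrarily close to one. Since $T_s/T\to1$ in these crowds, no bound like (4) holds with two controls.

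(iv). The crowd in (b) is exchangeable but not i.i.d. For i.i.d. errors and $k\ge3$, the proof places the price between $(k+1)/(k-2)$ and $\rho(k)$.

### 3.3 The Threshold for Distorted Crowds

A *procedure* now chooses control values adaptively from a bounded range, which may depend on $r$. It shows each worker the target at most once. We assume $\mu^*\in[0,1]$.

Comparisons between one worker's answers are unaffected by her distortion. For independent $\xi,\xi'\sim F$, define
$$g(t)=\mathbb E\operatorname{sign}(t+\xi-\xi').$$
This function is odd and nondecreasing. By the symmetry of $\xi-\xi'$, for $t>0$,
$$\mathbb P(|\xi-\xi'|<t)\le g(t)\le\mathbb P(|\xi-\xi'|\le t).\tag{6}$$
The first part of the next lemma is a crude form of an inequality of Alon and Yuster (1995).

**Lemma 3.3.** *(i). For $t,u>0$, we have $g(t)\ge\frac16\min(1,t/u)\,g(u)$.*

*(ii). If $g(D)\le n^{-2}$ and $x_1,\dots,x_n\in[0,D)$, then $\mathbb P(x_1+\xi_1<\dots<x_n+\xi_n)\le(4e/n)^n$ for i.i.d. $\xi_a\sim F$.*

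*Proof.* (i). Assume $t\le u$. Cut the line into half-open cells of length $u$, with masses $p_i$. Then $g(u)\le\sum_ip_i(p_{i-1}+p_i+p_{i+1})\le3\sum_ip_i^2$. Split each cell into $\lceil u/t\rceil\le2u/t$ equal parts. Cauchy–Schwarz gives $g(t)\ge\frac t{2u}\sum_ip_i^2$.

(ii). Use cells of length $D$. Since $\sum p_i^2\le g(D)$, each $p_i\le1/n$. The point $x_a+\xi_a$ lies in cell $i$ with probability at most $2\bar p_i$, where $\bar p_i=(p_{i-1}+p_i)/2$. With $z=n/2$, the probability in question is at most
$$2^n\sum_{i_1\le\dots\le i_n}\bar p_{i_1}\cdots\bar p_{i_n}\le(2/z)^n\prod_i(1-z\bar p_i)^{-1}\le(2/z)^ne^{2z}=(4e/n)^n.\qquad\square$$

**Theorem 3.4.** *Fix $A\ge1$ and $\varepsilon\in(0,1)$. Let $r$ be sufficiently large and $s=\lceil\log^4r\rceil$.*

*(i). There is a procedure using at most $(1+\varepsilon)\log r/\log\log r$ controls per worker such that, for every distorted crowd with levels $\sigma_j\in[r^{-A},\infty]$ and every $\mu^*\in[0,1]$,*
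$$\mathbb P\big((\hat\mu-\mu^*)^2\le C_{A,\varepsilon}/T_s\big)\ge1-\varepsilon.$$

*(ii). For every procedure using at most $(1-\varepsilon)\log r/\log\log r$ controls per worker, there are $\mu^*\in\{0,1\}$ and a distorted crowd with Gaussian noise for which $\mathbb P(|\hat\mu-\mu^*|\ge1/2)\ge0.4$. In this crowd at least $r^{\varepsilon/3}$ workers have $\sigma_j=r^{-A}$, so $1/T_s\le r^{-2A}$.*

*Proof of (i).* Constants may now depend on $A$ and $\varepsilon$. Put
$$\lambda=\varepsilon/10,\qquad n=\Big\lceil(1+\varepsilon/2)\frac{\log r}{\log\log r}\Big\rceil,\qquad n'=\lceil(1-\lambda)n\rceil.$$
The output is clipped to $[0,1]$, so we may assume $T_s\ge2$. Write $g_j$ for the function $g$ of worker $j$.

*Scoring workers.* A *pair test at scale $u$* shows $\lceil\sqrt n\rceil$ pairs of controls with values $u$ and $0$. It is passed if the signs of the differences of the answers average at least $1-\lambda/3$. Say that it *errs* if it is failed although $g_j(u)\ge1-\lambda/4$, or passed although $g_j(u)<1-\lambda/2$. By Hoeffding's inequality it errs with probability at most $e^{-c\sqrt n}$.

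Each worker goes through three stages.

1. Run a binary search with pair tests over the powers of two in $[r^{-A},2r]$, treating the largest as passed. It returns a passed scale $u_j$ such that $u_j/2$ was failed or lies below the range.
2. Show controls with values $0,3u_j,\dots,3(n-1)u_j$. The worker passes if her answers contain a strictly increasing subsequence of length $n'$.
3. Run a fresh pair test at scale $u_j$.

One more control is used below. The total is $n+O(\sqrt n\log\log r)$, which is within the budget.

*Accurate workers survive.* Suppose $\sigma_j\le\sqrt r$. Chebyshev's inequality gives $g_j(u)\ge1-2\sigma_j^2/u^2$. So if no pair test errs, then $u_j\le C\sigma_j$ and $g_j(u_j)\ge1-\lambda/2$. By (6), some closed interval of length $2u_j$ then has $F_j$-mass at least $1-\lambda/2$. By Markov's inequality, with probability at least $1/2$ it contains at least $n'$ of the noise values in stage 2, and those answers are increasing.

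For stage 3 only, we lower the passing mark from $1-\lambda/3$ to $3/4$. By Hoeffding's inequality, a worker with $g_j(u_j)\ge1-\lambda/2$ then fails, and a worker with $g_j(u_j)<1/2$ passes, each with probability at most $e^{-c\sqrt n}$. We conclude that
$$\mathbb P(j\text{ passes stages 2 and 3, and }u_j\le C\sigma_j)\ge1/3\qquad\text{if }\sigma_j\le\sqrt r.\tag{7}$$

*Survivors carry signal.* By Lemma 3.3(ii) and a union bound over subsequences, a worker with $g_j(3nu_j)\le n^{-2}$ passes stage 2 with probability at most
$$2^n(4e/n')^{n'}\le r^{-1-\varepsilon/3+o(1)}.$$
With probability $1-o(1)$, no such worker passes. By Lemma 3.3(i), every worker who passes stage 2 then has
$$g_j(u_j)\ge\gamma:=1/(18n^3).\tag{8}$$

*Choosing the weights.* Let $N_2(h)$ be the sum of $\min(1,h^2/u_j^2)$ over the workers who pass stage 2. Let $N_3(h)$ be the same sum over those who pass both stages 2 and 3.

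Deleting the workers with $\sigma_j>\sqrt r$ lowers $T_s$ by at most $1\le T_s/2$. Hence (1) and (7) give $\mathbb EN_3(h_*)\ge2q$, where $h_*^2=2s/T_s$ and $q=c_0s$ for a suitable constant $c_0>0$. By Chebyshev's inequality, $N_3(h_*)\ge q$ with probability $1-o(1)$.

Let $h$ be the smallest power of two with $N_3(h)\ge q$, and output $0$ if there is none. Necessarily $h\in[r^{-A-1},2r]$, and $h\le2h_*$ with probability $1-o(1)$.

Call worker $j$ *weak* if $g_j(u_j)<1/2$. Condition on stages 1 and 2, and apply Markov's inequality to each of the $O(\log r)$ possible values of $h$. With probability $1-O(\gamma^{-2}e^{-c\sqrt n}\log r)=1-o(1)$, weak workers contribute at most $\gamma^2N_2(h)/2$ to $N_3(h)$.

If $\gamma^2N_2(h)\le N_3(h)$, retain the workers who passed both stages. Otherwise retain all who passed stage 2. Give retained workers the weight $w_j=\min(1,h/u_j)$, and the others weight zero. Put
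$$W=\sum_jw_j^2,\qquad\Gamma=\sum_jw_j^2g_j(u_j).$$
In the first case $W=N_3(h)\ge q$ and $\Gamma\ge W/4$. In the second, $W=N_2(h)>q/\gamma^2$, and $\Gamma\ge\gamma W$ by (8). In both cases
$$\Gamma^2\ge qW/16,\qquad W\ge\Gamma\ge q/16.\tag{9}$$

*Predicting the target.* Let $K$ be a large constant and $\delta_i=(4/3)^iKh/\sqrt q$. Let $L=O(\log r)$ be the least nonnegative integer with $\delta_L\ge1$. Independently assign each worker to group $i\in\{1,\dots,L\}$ with probability $\pi_i=1/(2i^2)$, and otherwise to no group.

By (9) and Chebyshev's inequality, with probability $1-O(L^3/q)=1-o(1)$, every group $i$ contributes at least $\pi_i\Gamma/2$ to $\Gamma$ and at most $2\pi_iW$ to $W$. Condition on the scores and on such an assignment.

Start with the interval $[0,\delta_L]$ and run rounds $i=L,\dots,1$. In round $i$ the interval has length $\delta_i$. Each worker of group $i$ answers the target and a control at the midpoint $t$. Form the vote
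$$\sum_{j\in\text{group }i}w_j\operatorname{sign}(\text{target answer}-\text{control answer}).$$
Keep the upper three quarters of the interval if the vote is positive, and the lower three quarters otherwise.

The target can be lost only if $|\mu^*-t|>\delta_i/4$. In that case Lemma 3.3(i) gives
$$g_j(|\mu^*-t|)\ge\tfrac16\min\big(1,\delta_i/(4h)\big)\,w_j\,g_j(u_j).$$
Given the earlier rounds, the mean of the vote therefore has the correct sign and magnitude at least $\min(1,\delta_i/(4h))\,\pi_i\Gamma/12$. Its variance is at most $2\pi_iW$. By (9), the target is lost in round $i$ with probability at most
$$Ci^2\big(q^{-1}+K^{-2}(3/4)^{2i}\big).$$
These bounds sum to $o(1)+C/K^2$, which is below $\varepsilon/2$ for large $K$ and $r$. Output the midpoint of the final interval. If the target was never lost, the squared error is at most $\delta_0^2\le4K^2h_*^2/q\le C/T_s$. $\square$

*Proof of (ii).* Let all item values lie in $[-B,B]$. By padding, assume that every worker gives exactly $n=k+1$ answers, so that $n!\le r^{1-\varepsilon}\log r$.

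Independently make each worker an *expert* with probability $p=2r^{\varepsilon/3-1}$. Experts have noise $\mathcal N(0,r^{-2A})$. The others have noise $\mathcal N(0,\Sigma^2)$, with $\Sigma$ so large that $rnB/\Sigma\to0$. With probability $1-o(1)$ there are at least $r^{\varepsilon/3}$ experts.

*Procedures that see only rankings.* Suppose the procedure learns, after each answer, only the order of that worker's perceptions so far. At a total variation cost of $rnB/\Sigma$, we may replace the non-experts' perceptions by pure noise. Their rankings are then uniform.

Let $\mathbb Q$ be the law of the transcript when every worker ranks uniformly. It does not depend on $\mu^*$. The likelihood ratio of the random crowd against $\mathbb Q$ is
$$\prod_j(1-p+p\Lambda_j).$$
Here $\Lambda_j$ is $n!$ times the probability that an expert, shown worker $j$'s items as a fixed list, would produce the observed ranking. The same quantity computed after $t$ answers, with $t!$ in place of $n!$, is a $\mathbb Q$-martingale. So $\mathbb E_{\mathbb Q}\Lambda_j=1$ and $\mathbb E_{\mathbb Q}\Lambda_j^2\le n!$. Since $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$,
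$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{\mu^*})\le rp^2n!\le4r^{-\varepsilon/3}\log r\to0.$$
Thus the transcripts under $\mu^*=0$ and $\mu^*=1$ are $o(1)$ apart in total variation, uniformly over such procedures.

*Distortions that hide all but the order.* We use a Ramsey argument of the kind introduced by Moran et al. (1985); see also Gravin et al. (2023). For any finite $Y\subset\mathbb Z$ and $\iota>0$, there is a random strictly increasing map $\varphi:Y\to\{1,\dots,M\}$, for some $M$, such that
$$\mathrm{TV}(\varphi(S),\varphi(S'))\le\iota\qquad\text{for all }S,S'\subseteq Y\text{ with }|S|=|S'|.\tag{10}$$
Indeed, by the minimax theorem, the least possible sum of these distances is
$$\max_{\chi}\min_\varphi\sum_{|S|=|S'|}\big[\chi_{S,S'}(\varphi(S))-\chi_{S,S'}(\varphi(S'))\big],$$
where the $\chi_{S,S'}$ are $[0,1]$-valued functions on subsets of $\{1,\dots,M\}$. Color each subset by its finely rounded $\chi$-values. The number of colors does not depend on $M$. For large $M$, Ramsey's theorem gives a set of size $|Y|$ in which the color of a subset depends only on its size. Mapping $Y$ onto this set makes the sum at most $\iota$.

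Give each worker the strictly increasing distortion
$$f(x)=\varphi(\lfloor x/\Delta\rfloor)+\big(x/\Delta-\lfloor x/\Delta\rfloor\big),$$
using an independent copy of $\varphi$ extended increasingly to $\mathbb Z$. Choose $\Delta$ with $rn^2\Delta r^A\to0$. The Gaussian densities are then nearly constant on cells of length $\Delta$, so at total cost $o(1)$ the fractional parts can be replaced by independent uniform variables. Next choose $Y\supseteq\{1,\dots,n\}$ large. With probability $1-o(1)$, each worker's cell indices $z_1,\dots,z_n$ are distinct and lie in $Y$. These bounds do not depend on $\varphi$, and we abort the experiment if the last event fails.

The integer parts $v_t=\varphi(z_t)$ can now be simulated from rankings. At step $t$, let $b_1,\dots,b_t$ be the ranks of $z_1,\dots,z_t$. Draw $v_t$ from the conditional law of $\varphi(b_t)$ given $\varphi(b_a)=v_a$ for $a<t$, arbitrarily if this event is null. By (10) and induction, for each fixed sequence $z$ the simulated values are within $2n\iota$ of the true ones in total variation.

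When $z$ is generated adaptively, the probability of $(z,v)$ is the fixed-sequence probability of $v$ times a factor in $[0,1]$ that is the same in both experiments. So replacing the workers by simulators, one at a time, costs at most $2rn|Y|^n\iota$. This is $o(1)$ for small $\iota$.

Our procedure is therefore within $o(1)$ of one that sees only rankings. Averaged over the random crowd and $\mu^*\in\{0,1\}$, its error is at least $1/2$ with probability at least $1/2-o(1)$. Some fixed $\mu^*$ and some fixed crowd with at least $r^{\varepsilon/3}$ experts then satisfy the claim. $\square$

**Remarks.** (i). The levels $\sigma_j$ are upper bounds. The condition $\sigma_j\ge r^{-A}$ therefore excludes no worker; it only caps the credit that the benchmark gives her.

(ii). The procedure in (i) need not identify the accurate workers. If weak workers overwhelm them after stage 2, the weak workers are so numerous that together they carry enough information. This is what removes every assumption on the shape of the noise.

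## 4 Conclusion

In both settings studied here, the threshold number of controls for arbitrary noise is the same as for Gaussian noise. What changes the threshold is whether the workers answer on a common scale. With exchangeable errors, three controls give oracle accuracy up to a constant and the loss of a few top workers, and about $\sqrt{5\ell}$ controls minimize the asymptotic worst-case error for separately estimated targets. With arbitrary increasing distortions, the threshold for adaptive procedures is $\log r/\log\log r$.

Both results require independent workers, and we have not optimized the finite-sample constants. The exact price for i.i.d. errors remains open, as does the threshold for distorted crowds when each worker's questions must be fixed in advance.
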